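# On Private and Robust Reinforcement Learning: An Exponential Price for Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private and robust reinforcement learning in tabular Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H$. Returns are heavy-tailed, and each episode is contaminated with probability $\alpha$ in Huber's sense. In bandits, contamination only adds a regret term that is independent of the number of arms. We prove that this fails for MDPs. Once $S$ exceeds a quasi-polynomial threshold, learning is as hard as in a private and robust bandit with $A^{(1-o(1))H}$ arms. This holds even though the contaminated episodes are i.i.d. and are generated by tabular MDPs that ignore the learner. A truncated importance-sampling algorithm matches the bound for simple regret, up to a factor $A^{o(H)}$. As a consequence, no algorithm for corrupted MDPs has both a polynomial leading regret term and a dimension-free corruption term, even against an oblivious adversary and without privacy. The hard instances are built from the verifier of an interactive proof.

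## 1 Introduction

Episodic reinforcement learning (RL) models a service that takes each of its users through a short sequence of decisions, such as a course of treatment or a tutoring session. The learner deploys a policy, records the user's trajectory, and improves the policy for the next user. There are $A^H$ action sequences, but the Markov property lets the learner pool all visits to a state. For this reason $\mathrm{poly}(S,A,H)$ episodes suffice.

Real deployments add two requirements. Trajectories are personal data, so the learner should be differentially private (DP). The learner should also be robust, since returns may be heavy-tailed and a small share of users will not follow the model at all.

For $K$-armed bandits, Wu, Zhou, Tao and Wang [WZTW23] showed that these requirements hardly interact. With privacy budget $\epsilon$, bounded $k$-th moments and contamination level $\alpha$, they proved a regret lower bound of order

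$$\sqrt{KT}+(K/\epsilon)^{1-1/k}\,T^{1/k}+T\alpha^{1-1/k},\tag{1}$$

and they nearly matched it. The last term does not involve $K$. Error of this dimension-free kind is the central goal of modern robust statistics [DKK+16, LRV16].

For MDPs, privacy alone has a polynomial cost [VBKW20, QW23]. In contrast, the known polynomial guarantees for corrupted episodes multiply the amount of corruption by at least $SA$ [LSSS21, WYDW21, WDZ22]. They become vacuous when one user in $SA$ is atypical. We therefore ask:

> *Can a tabular MDP be learned from polynomially many episodes with a contamination error that is independent of its size?*

**Our contributions.** The answer is no, and we determine the exponent of the number of episodes required.

**(i)** We prove that (1) is a lower bound for MDPs with $K=A^{(1-o(1))H}$ (Section 4). The instances have a number of states that is quasi-polynomial in $A$, $H$ and $1/\alpha$. Thus any fixed $\alpha>0$ changes both the statistical term and the privacy term from polynomial to exponential in $H$.

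**(ii)** We deduce a barrier for the standard model with $C$ corrupted episodes. Whatever polynomial appears in the leading term of a regret bound, the coefficient of $C$ must grow as a power of $SA$. To our knowledge, this was not known for an adversary that selects the corrupted episodes without seeing the learner's actions.

**(iii)** We show that the exponent is tight (Section 6). Importance sampling, which never pools visits to a state, achieves the simple-regret form of (1) with $K=O(A^HSH\log A)$. Without privacy and with bounded returns, the same holds for cumulative regret. These upper bounds use standard tools. The new ingredient is the construction in Section 5.

The proofs are given in the Appendix.

## 2 Related Work

**Robust RL.** Lykouris et al. [LSSS21] introduced episodic RL with corrupted rewards and transitions. Later work obtained regret with an additive term of order $SA\cdot C$, up to factors depending on $H$ and logarithms [WYDW21, WDZ22]. See also [CDJ21, JLR+23]. The matching lower bound in [WYDW21] uses an adversary that decides to corrupt after seeing the learner's actions. Against that adversary, the factor $A$ is needed already in bandits. If an oblivious adversary corrupts only the rewards, algorithms for adversarial losses [JJL+20] give a dimension-free corruption term. Zhang et al. [ZCZS21] study corrupted episodes under an exploratory reset distribution. Maity and Mitra [MM26] study Q-learning when individual samples are Huber-contaminated.

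**Hardness without the Markov property.** Exponential lower bounds are known for partially observed processes [KAL16], adversarial transitions [TWYS21] and mixtures of MDPs [KECM21]. If one places such a construction inside an $\alpha$ fraction of the episodes, values move by only $O(\alpha)$, and this much error is unavoidable anyway. We need a light component that hides the entire value of a component of weight $1-\alpha$. The amplification of misspecification error for linear features [DKWY20, LSW20] relies on far more states or actions than features, so it does not cover tabular MDPs.

**Private RL.** Polynomial regret under joint DP was obtained in [VBKW20], sharpened in [QW23], and extended to heavy tails in [WZCW23]. These works assume that there is no contamination.

**Interactive proofs.** Merging two claims about a polynomial by restricting it to a line is a classical technique [LFKN92, GKR15]. The property we use is known as round-by-round soundness [CCH+19]. Our contribution is to turn the soundness error of such a protocol into a Huber contamination level.

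## 3 Preliminary

### 3.1 Private and Robust MDPs

An MDP has horizon $H$, action set $[A]$, at most $S$ states at each step, and a fixed initial state. It has transition kernels $P_h(\cdot\mid s,a)$ for $h<H$, and a reward distribution for each step and each state-action pair.

A *policy* chooses $a_h$ as a function of $s_1,\dots,s_h$. Learners may randomize over policies. We write $\Pi$ for the set of Markov policies, so $|\Pi|\le A^{SH}$.

An episode produces a *path* $\tau=(s_1,a_1,\dots,s_H,a_H)$ and $H$ rewards, which together form a *trajectory*. The *return* $r$ is the sum of the rewards. We write $V(\pi)$ for the expected return of $\pi$, and $V^*=\max_\pi V(\pi)$. This maximum is attained in $\Pi$.

**Definition 1 (Heavy-tailed MDP with Huber contamination).** Let $k\ge2$ and $\alpha\in(0,1/2]$. An instance is a pair $(M,G)$. Here $M$ is an MDP with $\mathbb E|r|^k\le1$ under every policy, and $G$ is any distribution over MDPs on the same states and actions. Independently of everything else, each episode runs in $M$ with probability $1-\alpha$, and otherwise in an MDP drawn from $G$. The learner is not told which case occurred.

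Before episode $t$, the learner publishes a policy $\pi_t$ based on the earlier trajectories. After $T$ episodes it publishes a recommendation $\hat\pi$.

**Definition 2 (Differential privacy).** Write $\mathcal L(D)=(\pi_1,\dots,\pi_T,\hat\pi)$ for the output of a learner that is fed the sequence of trajectories $D$. The learner is $\epsilon$-DP if
$$\Pr[\mathcal L(D)=o]\le e^\epsilon\Pr[\mathcal L(D')=o]$$
for every output $o$ and all $D,D'$ that differ in one trajectory.

For $S=H=1$, these definitions give the raw-moment model of [WZTW23]. Throughout, $\epsilon\in(0,1]$.

### 3.2 Regrets for Private and Robust MDPs

Values are always measured in the clean MDP $M$.

**Definition 3 (Clean regrets).** The cumulative regret and the simple regret are
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(V^*-V(\pi_t)\big),\qquad \mathcal E_T=\mathbb E\big[V^*-V(\hat\pi)\big].$$
Their minimax values $\mathcal R_T^{\rm mm}$ and $\mathcal E_T^{\rm mm}$ are the infimum over $\epsilon$-DP learners of the supremum over instances.

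Recommending a uniformly random one of $\pi_1,\dots,\pi_T$ preserves privacy. Hence $\mathcal R_T^{\rm mm}\ge T\,\mathcal E_T^{\rm mm}$.

We also consider the *oblivious corruption model* with budget $C$. A sequence of MDPs $M_1,\dots,M_T$ with returns in $[0,1]$ is fixed in advance, and at most $C$ of them differ from $M$. Episode $t$ runs in $M_t$. The learner may know $C$.

## 4 Lower Bound

Fix integers $A,H\ge2$ and $n\ge1$, and fix $\alpha\in(0,1/2]$. Define
$$S_0=A^{2n}\,(H/\alpha)^{16n\lceil\log_2H\rceil},\qquad K=A^{\frac{n}{n+1}H}.\tag{2}$$
The free parameter $n$ trades the number of states against the exponent.

**Theorem 1.** *If $S\ge S_0$, then for all $T\ge1$, $k\ge2$ and $\epsilon\in(0,1]$,*
$$\frac{\mathcal R_T^{\rm mm}}{T}\ \ge\ \mathcal E_T^{\rm mm}\ \ge\ \frac1{96}\min\left\{1,\ \sqrt{\frac KT}+\Big(\frac{K}{\epsilon T}\Big)^{1-1/k}+\alpha^{1-1/k}\right\}.$$
*For learners with no privacy constraint, the bound holds with the middle term removed. With $1/k$ replaced by $0$, both statements hold for instances whose returns lie in $\{0,1\}$.*

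This is the bandit bound (1), with nearly one arm for each action sequence. When $\alpha=0$, the statistical and privacy costs are polynomial in $S$, $A$ and $H$. So the effect of contamination can no longer be separated from the other two effects.

The next result isolates the obstruction. It involves neither privacy nor heavy tails.

**Theorem 2.** *Let $S\ge S_0$, and consider any learner.*

1. *There is an instance with returns in $\{0,1\}$ and $V^*=1$ on which, with probability at least $1-T/K$, the learner sees no reward in $T$ episodes. On this instance $\mathcal R_T\ge T(1-T/K)$.*
2. *If $T\le K/4$, there is an instance of the oblivious corruption model with $C=4\alpha T$ on which $\mathcal R_T\ge T/2$.*

For example, take two actions, $n=1$, and $\alpha$ any constant or inverse polynomial in $H$. Then $2^{O(\log^2H)}$ states force $\Omega(2^{H/2})$ episodes. This is $\exp(2^{\Omega(\sqrt{\log S})})$, which exceeds every quasi-polynomial in the size of the MDP. The following corollary shows that a constant horizon already defeats any given polynomial.

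**Corollary 3 (No dimension-free corruption term).** *Let $c\ge1$ be an integer. Suppose that a learner guarantees*
$$\mathcal R_T\le (SAH)^c\,T^{1-1/c}+\Gamma(S,A,H,T)\cdot C$$
*in the oblivious corruption model. Put $H=12c^2+2$, $S=A^3$ and $T=A^{6c^2}$. Then for all sufficiently large $A$,*
$$\Gamma(S,A,H,T)\ \ge\ \frac{(SA)^{1/(64\lceil\log_2H\rceil)}}{16H}.$$
*In particular, $\Gamma$ cannot have the form $g(H)\,\mathrm{polylog}(SAT)$ for any function $g$.*

**Remark 1.** The contamination in these results is very mild. It is a fixed mixture of $H-1$ tabular MDPs. The observed states form an exactly Markov process, and its kernel may be given to the learner. Under every policy, the law of the observed trajectory is within total variation distance $\alpha$ of its law in $M$. So the lower bounds also apply to environments that are only assumed to be close to a tabular MDP in this sense.

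**Remark 2.** It matters that the unit of contamination is the episode, which is also the unit of privacy. Suppose instead that each step were contaminated independently by a fixed kernel. The observed process would then itself be an MDP. For returns in $[0,1]$, any standard algorithm would reach error $O(H\alpha)$.

## 5 Our Approach: A Lock Built from an Interactive Proof

A combination lock pays only if the learner enters a secret word, so it must remember whether a mistake has been made. In a tabular MDP this memory is part of the state. The learner can therefore read it and find the word one letter at a time.

We let the state hold a *claim about the secret* instead. The learner sees the claim but cannot tell whether it is true. Correct play keeps the claim true. A mistake makes it false, apart from rare lucky transitions.

The clean MDP forbids the lucky transitions. Their absence would reveal the secret, so the contaminated episodes supply exactly the missing transitions and withhold the prize.

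### 5.1 From Locks to Contaminated MDPs

**Definition 4 (Lock).** A $(K,\gamma)$-lock consists of transition kernels $P^0$ and a finite set $\Theta$ of at least $K$ secrets. Each $\theta\in\Theta$ labels every state and every state-action pair, at every step, as *true* or *false*. A path is *$\theta$-correct* if all its pairs are true for $\theta$. We require the following for every $\theta$.

- **(L1)** Every pair at a false state is false.
- **(L2)** From a false pair at a step $h<H$, the kernel $P^0_h$ moves to a true state with probability at most $\gamma$.
- **(L3)** Some policy produces a $\theta$-correct path with probability one under $P^0$.
- **(L4)** No $\theta$-correct path is correct for another secret.

Let $p_\theta(\pi)$ be the probability that $\pi$ produces a $\theta$-correct path under $P^0$. By (L4),
$$\sum_{\theta\in\Theta}p_\theta(\pi)\le1\qquad\text{for every policy }\pi.\tag{3}$$

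**Lemma 4 (Simulation).** *Take a $(K,\alpha/H)$-lock and two reward distributions $R_0,R_1$. Assume that both have $k$-th absolute moment at most one, and that the mean of $R_1$ exceeds the mean of $R_0$ by $\Delta>0$. For every $\theta$ there is an instance $(M_\theta,G_\theta)$, with zero rewards before step $H$, such that the following hold for every policy $\pi$.*

1. *The observed path has the same law as under $P^0$. Given the path, the return has law $(1-\alpha)R_1+\alpha R_0$ if the path is $\theta$-correct, and law $R_0$ otherwise.*
2. *$V^*-V(\pi)=\Delta\,(1-p_\theta(\pi))$.*

Each episode therefore tests at most one secret, just as a bandit round tests one arm.

### 5.2 A Lock with Few States

Let $m=\lceil\log_2H\rceil$. Let $q$ be the least power of two with $q\ge H(m+1)/\alpha$, and let $\mathbb F$ be the field with $q$ elements. Set
$$W=\lceil m\log_Aq\rceil,\qquad B=nW,\qquad b=\lceil B\log_qA\rceil,$$
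$$L=\Big\lfloor\frac{H-1}{B+W}\Big\rfloor,\qquad J=H-L(B+W).$$
Then $1\le J\le B+W$. Fix an injection $\iota:[A]^B\to\mathbb F^b$ and a surjection $\sigma:[A]^W\to\mathbb F^m$.

A secret is $\theta=(\theta_1,\dots,\theta_{L+1})$, where $\theta_1,\dots,\theta_L\in[A]^B$ and $\theta_{L+1}\in[A]^J$. Choose distinct points $e_1,\dots,e_L\in\{0,1\}^m$. For $z\in\mathbb F^m$ and $y\in\mathbb F^b$, define
$$f_\theta(z,y)=\sum_{i=1}^L\langle\iota(\theta_i),y\rangle\prod_{j=1}^m\big(e_{ij}z_j+(1-e_{ij})(1-z_j)\big).$$
This polynomial has total degree at most $m+1$. It satisfies $f_\theta(0)=0$ and $f_\theta(e_i,y)=\langle\iota(\theta_i),y\rangle$.

We read the $H$ actions of an episode as words of lengths $B,W,\dots,B,W,J$. A state consists of a *register* and the letters of the current word entered so far. An action that does not complete a word is appended to these letters. An action that completes a word clears the letters and updates the register as follows.

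> **Construction 1: the kernels $P^0$.**
>
> Start with the register $(x,u)=(0,0)\in\mathbb F^{m+b}\times\mathbb F$. For $i=1,\dots,L$:
>
> 1. **Guess.** The learner enters $g\in[A]^B$. Draw $y\in\mathbb F^b$ uniformly. The register becomes $(x,u,y,v)$, where $v=\langle\iota(g),y\rangle$.
> 2. **Merge.** The learner enters $w\in[A]^W$. With $(\kappa_0,\dots,\kappa_{m-1})=\sigma(w)$, put
> $$\ell(\lambda)=(1-\lambda)x+\lambda(e_i,y),\qquad\psi(\lambda)=(1-\lambda)u+\lambda v+\lambda(1-\lambda)\sum_{j<m}\kappa_j\lambda^j.$$
> Draw $\lambda\in\mathbb F$ uniformly. The register becomes $(\ell(\lambda),\psi(\lambda))$.
>
> Finally, the learner enters a last word in $[A]^J$, and the episode ends.

The kernels do not depend on $\theta$. The labels are defined as follows.

- A state with register $(x,u)$ is true if $f_\theta(x)=u$.
- A state with register $(x,u,y,v)$ is true if $f_\theta(x)=u$ and $f_\theta(e_i,y)=v$.
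- A pair is true if its state is true and any word that it completes is *right*. The $i$-th guess is right if it equals $\theta_i$. A merge word is right if $\psi=f_\theta\circ\ell$ as polynomials. The last word is right if it equals $\theta_{L+1}$.

**Lemma 5.** *Construction 1 is a $(K,\alpha/H)$-lock with at most $S_0$ states per step, where $K$ and $S_0$ are given by (2).*

The merge step keeps the state space small. Without it, the register would have to store one claim for each guess.

## 6 Upper Bounds

We write $\pi\sim\tau$ if the Markov policy $\pi$ takes the action $a_h$ at the state $s_h$ at every step of $\tau$. Put
$$\bar K=A^H\ln(2A^{SH}).$$
Both algorithms below enumerate $\Pi$. They serve to locate the statistical limit and are not computationally efficient.

### 6.1 Simple Regret with Privacy and Heavy Tails

We combine the random-trajectory method of [KMN99], reward truncation as in [WZTW23], and the exponential mechanism [MT07].

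> **Algorithm 1.**
>
> 1. Set $U=\big(\alpha+\bar K/(\epsilon T)\big)^{-1/k}$.
> 2. In each episode $t$, play an independent uniformly random action sequence. Record the path $\tau_t$, and let $\bar r_t$ be the return clipped to $[-U,U]$.
> 3. For each $\pi\in\Pi$, let $\hat V(\pi)=\frac{A^H}{T}\sum_t\bar r_t\,\mathbf 1\{\pi\sim\tau_t\}$.
> 4. Recommend $\pi\in\Pi$ with probability proportional to $\exp\big(\epsilon T\hat V(\pi)/(4UA^H)\big)$.

**Theorem 6.** *Algorithm 1 is $\epsilon$-DP, and on every instance*
$$\mathcal E_T\le4\sqrt{\frac{\bar K}T}+8\Big(\frac{\bar K}{\epsilon T}\Big)^{1-1/k}+8\alpha^{1-1/k}.$$

**Remark 3 (Tightness).** Fix $\alpha$, let $H\to\infty$, and take $n=\lceil\log_2H\rceil$. Then $\log S_0=O(\log H\log A+\log^3H)$. For every $S$ with $S_0\le S\le A^{o(H)}$, both $K$ and $\bar K$ equal $A^{(1\pm o(1))H}$. In this range, Theorems 1 and 6 agree term by term.

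### 6.2 Cumulative Regret with Bounded Returns

Here we can allow a stronger adversary. It decides from the past whether to corrupt the next episode. If it does, it sees the policy and reports any path and any return in $[0,1]$. Let $C$ be the expected number of corrupted episodes. The algorithm is Exp4 [ACFS02], with paths in place of actions.

**Theorem 7.** *If returns lie in $[0,1]$, there is a non-private learner with*
$$\mathcal R_T\le3\sqrt{\bar KT}+3C.$$

Under Huber contamination we have $C=\alpha T$. In the range of Remark 3, this matches the non-private, bounded case of Theorem 1.

## 7 Conclusion

Contamination of whole episodes can remove almost all the statistical benefit of the Markov property. The dimension-free error $\alpha^{1-1/k}$ known for bandits remains attainable in MDPs. In the worst case, however, reaching it takes $A^{(1\pm o(1))H}$ episodes, and the cost of privacy grows by the same factor.

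Three questions remain open.

1. Does a lower bound exponential in $H$ hold with only $\mathrm{poly}(H)$ states?
2. What is the best coefficient $\Gamma$ for a given polynomial leading term? Corollary 3 gives a small power of $SA$, while the known upper bound is linear in $SA$.
3. Does the private bound of Theorem 6 extend to cumulative regret with the same $\bar K$?

## References

- [AB22] A. Azize, D. Basu. When privacy meets partial information: a refined analysis of differentially private bandits. NeurIPS 2022.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CCH+19] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. Rothblum, R. Rothblum, D. Wichs. Fiat–Shamir: from practice to theory. STOC 2019.
- [CDJ21] Y. Chen, S. Du, K. Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. ICML 2021.
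- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
- [DKWY20] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR 2020.
- [GKR15] S. Goldwasser, Y. Kalai, G. Rothblum. Delegating computation: interactive proofs for muggles. J. ACM, 2015.
- [JJL+20] C. Jin, T. Jin, H. Luo, S. Sra, T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML 2020.
- [JLR+23] T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
- [KAL16] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
- [KECM21] J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS 2021.
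- [KMN99] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS 1999.
- [KV18] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. ITCS 2018.
- [LFKN92] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. J. ACM, 1992.
- [LRV16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
- [LSSS21] T. Lykouris, M. Simchowitz, A. Slivkins, W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT 2021.
- [LSW20] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML 2020.
- [MM26] S. Maity, A. Mitra. Robust asynchronous Q-learning under reward and state corruption via batching. arXiv:2607.20822, 2026.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
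- [QW23] D. Qiao, Y.-X. Wang. Near-optimal differentially private reinforcement learning. AISTATS 2023.
- [TWYS21] Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML 2021.
- [VBKW20] G. Vietri, B. Balle, A. Krishnamurthy, Z. S. Wu. Private reinforcement learning with PAC and regret guarantees. ICML 2020.
- [WDZ22] C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT 2022.
- [WYDW21] T. Wu, Y. Yang, S. Du, L. Wang. On reinforcement learning with adversarial corruption and its application to block MDP. ICML 2021.
- [WZCW23] Y. Wu, X. Zhou, S. R. Chowdhury, D. Wang. Differentially private episodic reinforcement learning with heavy-tailed rewards. ICML 2023.
- [WZTW23] Y. Wu, X. Zhou, Y. Tao, D. Wang. On private and robust bandits. arXiv:2302.02526, 2023.

## A Useful Lemmas

These standard facts are needed only for the upper bounds.

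**Lemma A.1 (Maximal Bernstein inequality; [BLM13], Chapter 2).** Let each of $Z_1,\dots,Z_N$ be an average of $T$ i.i.d. variables that are bounded by $\beta$ in absolute value and have second moment at most $v$. Then
$$\mathbb E\max_j|Z_j-\mathbb EZ_j|\le\sqrt{\frac{2v\ln(2N)}T}+\frac{\beta\ln(2N)}T.$$

**Lemma A.2 (Exponential mechanism [MT07]).** Suppose that replacing one record changes each of $N$ scores by at most $s$. Sampling an index with probability proportional to $\exp(\epsilon\cdot\text{score}/(2s))$ is $\epsilon$-DP. The expected score of the sampled index is within $2s\ln(N)/\epsilon$ of the maximum.

**Lemma A.3 (Exponential weights [ACFS02]).** Let $g_t\in[0,1/\eta]^N$, and let $w_t$ be the distribution with $w_t(j)\propto\exp\big(\eta\sum_{t'<t}g_{t'}(j)\big)$. For every $j$,
$$\sum_tg_t(j)\le\frac{\ln N}\eta+\sum_t\langle w_t,g_t\rangle+\eta\sum_t\langle w_t,g_t^2\rangle.$$

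## B Proofs of Section 4

We apply Lemma 4 to the lock of Lemma 5. Both lemmas are proved in Appendix C.

Let $Q_\theta^\pi$ be the law of one observed trajectory under $\pi$ in $(M_\theta,G_\theta)$. Let $Q_0^\pi$ be the reference law in which the path follows $P^0$ and the final reward always has law $R_0$. For a fixed learner, let $\mathbb P_\theta$ and $\mathbb P_0$ be the corresponding laws of the whole interaction. Put
$$N_\theta=\mathbb E_0\sum_{t=1}^Tp_\theta(\pi_t).$$
By (3), the average of $N_\theta$ over $\Theta$ is at most $T/K$.

**Proof of Theorem 1.** Let $d_\theta$ be the total variation distance between the laws of the learner's output under $\mathbb P_0$ and $\mathbb P_\theta$. Then
$$\mathbb E_\theta\, p_\theta(\hat\pi)\le\mathbb E_0\,p_\theta(\hat\pi)+d_\theta.$$
By (3), the first term on the right averages to at most $1/K\le1/2$ over $\Theta$. Together with Lemma 4, this gives
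$$\frac1{|\Theta|}\sum_\theta d_\theta\le\frac14\quad\Longrightarrow\quad\mathcal E_T\ge\frac\Delta4\ \text{ for some }\theta.\tag{4}$$
We treat the three terms separately.

**Case 1: the statistical term.** We follow the usual bandit argument [ACFS02]. Take
$$R_0=\mathrm{Ber}(1/2),\qquad R_1=\mathrm{Ber}(1/2+\Delta),\qquad\Delta=\tfrac18\min\{1,\sqrt{K/T}\}.$$
The laws $Q_0^\pi$ and $Q_\theta^\pi$ differ only in the reward on $\theta$-correct paths. On such a path, the Kullback–Leibler divergence between the reward laws is
$$-\tfrac12\ln\big(1-4(1-\alpha)^2\Delta^2\big)\le4\Delta^2.$$
The chain rule gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le4\Delta^2N_\theta$. By the Pinsker and Jensen inequalities, the average of $d_\theta$ is at most $\sqrt{2\Delta^2T/K}\le1/4$. By (4), some instance has
$$\mathcal E_T\ge\tfrac1{32}\min\{1,\sqrt{K/T}\}.$$

**Case 2: the privacy term.** We use two-point rewards as in [WZTW23], and a comparison in the style of [KV18, AB22]. Put $\rho=\min\{1,K/(8\epsilon T)\}$. Let $R_0$ be the point mass at zero. Let $R_1$ take the value $\rho^{-1/k}$ with probability $\rho$, and zero otherwise. The moment condition holds, $\Delta=\rho^{1-1/k}$, and
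$$\mathrm{TV}(Q_0^\pi,Q_\theta^\pi)\le\rho\,p_\theta(\pi).$$

Fix an output $o=(\pi_1,\dots,\pi_T,\hat\pi)$, and let $F(D)=\Pr[\mathcal L(D)=o]$. The probability of an interaction is the product of the learner's conditional probabilities and the environment's. Hence
$$\mathbb P_\theta(o)=\mathbb E\,F(D),\qquad D\sim Q_\theta^{\pi_1}\otimes\dots\otimes Q_\theta^{\pi_T},$$
and likewise for $\mathbb P_0$.

Integrate $F$ over all trajectories but one, and call the resulting function $\phi$. Privacy gives $\sup\phi\le e^\epsilon\inf\phi$. For any laws $Q,Q'$ of the remaining trajectory, it follows that
$$\mathbb E_{Q'}\phi\ \ge\ \mathbb E_Q\phi-\mathrm{TV}(Q,Q')\,(\sup\phi-\inf\phi)\ \ge\ \big(1-2\epsilon\,\mathrm{TV}(Q,Q')\big)\,\mathbb E_Q\phi.$$
Here we used $e^\epsilon-1\le2\epsilon$. Now replace $Q_0^{\pi_t}$ by $Q_\theta^{\pi_t}$ one episode at a time. Since $\phi\ge0$, we get
$$\mathbb P_\theta(o)\ \ge\ \mathbb P_0(o)\prod_t\big(1-2\epsilon\rho\,p_\theta(\pi_t)\big)_+\ \ge\ \mathbb P_0(o)\Big(1-2\epsilon\rho\sum_tp_\theta(\pi_t)\Big).$$
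Summing $(\mathbb P_0(o)-\mathbb P_\theta(o))_+$ over $o$ gives $d_\theta\le2\epsilon\rho N_\theta$. The average of $d_\theta$ is therefore at most $2\epsilon\rho T/K\le1/4$. By (4), some instance has
$$\mathcal E_T\ge\tfrac1{32}\min\big\{1,(K/(\epsilon T))^{1-1/k}\big\}.$$

**Case 3: the contamination term.** This is the bandit argument of [WZTW23]. Use one state per step, and give rewards only at step $H$. Fix an action $a^*$.

In $M$, the action $a^*$ pays $\alpha^{-1/k}$ with probability $\alpha$. In the single contaminating MDP, each action other than $a^*$ pays $\alpha^{-1/k}$ with probability $1-\alpha$. All other rewards are zero.

Every action is then observed to pay with probability $\alpha(1-\alpha)$, so the law of the observations does not depend on $a^*$. Some choice of $a^*$ is recommended with probability at most $1/2$. For this choice, $\mathcal E_T\ge\alpha^{1-1/k}/2$.

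The largest of the three lower bounds is at least their average, which gives the constant $1/96$. Only Case 2 used privacy. If $1/k$ is replaced by $0$, all returns above lie in $\{0,1\}$. ∎

**Proof of Theorem 2.** Let $R_0$ and $R_1$ be the point masses at $0$ and $1$. Let $F_\theta$ be the event that at least one of the $T$ paths is $\theta$-correct.

By Lemma 4, the interactions under $\mathbb P_0$ and $\mathbb P_\theta$ can be coupled so that they agree up to and including the first such path. Hence $\mathbb P_\theta(F_\theta)=\mathbb P_0(F_\theta)\le N_\theta$. For some $\theta$, this is at most $T/K$.

For this $\theta$, no reward is seen outside $F_\theta$. Moreover, for every $t$,
$$\mathbb E_\theta\,p_\theta(\pi_t)=\mathbb P_\theta(\tau_t\text{ is }\theta\text{-correct})\le T/K.$$
With Lemma 4, this proves part 1.

For part 2, draw the MDPs $M_1,\dots,M_T$ of this instance before the interaction starts. Averaged over the draw, the regret is at least $3T/4$. By Markov's inequality, more than $4\alpha T$ episodes are contaminated with probability at most $1/4$. Such draws contribute at most $T/4$ to the average. So some fixed sequence with at most $4\alpha T$ corrupted episodes has regret at least $T/2$. ∎

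**Proof of Corollary 3.** Take $n=1$, $m=\lceil\log_2H\rceil$ and $\alpha=HA^{-1/(16m)}$. For large $A$ we have $\alpha\le1/2$ and $H\le A$. By (2),
$$S_0=A^3=S,\qquad K=A^{6c^2+1}\ge4T.$$
The leading term of the assumed bound is at most $A^{5c}\cdot A^{-6c}\,T\le T/4$. Part 2 of Theorem 2 then gives $\Gamma\cdot4\alpha T\ge T/4$. Thus $\Gamma\ge1/(16\alpha)$, which is the claim because $SA=A^4$. ∎

## C Proofs of Section 5

**Proof of Lemma 4.** Define $\gamma\in(0,1)$ by $(1-\gamma)^{H-1}=1-\alpha$. Bernoulli's inequality gives $\gamma\ge\alpha/H$.

**Step 1: the clean MDP.** At a true pair, let $P_h^\theta(\cdot\mid s,a)=P_h^0(\cdot\mid s,a)$. At a false pair, let $P_h^\theta(\cdot\mid s,a)$ be $P_h^0(\cdot\mid s,a)$ conditioned on the next state being false. The MDP $M_\theta$ has kernels $P^\theta$. Its reward at step $H$ has law $R_1$ at true pairs and law $R_0$ at false pairs.

In $M_\theta$, a false pair is followed by a false state. By (L1), it is therefore followed by a false pair. So almost surely the last pair is true if and only if the path is $\theta$-correct.

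Along a $\theta$-correct path, $P^\theta$ and $P^0$ coincide. Hence $V(\pi)$ equals the mean of $R_0$ plus $\Delta\,p_\theta(\pi)$. Together with (L3), this proves part 2.

**Step 2: the contamination.** By (L2), the conditioning event in Step 1 has probability at least $1-\gamma$. Thus $(1-\gamma)P_h^\theta\le P_h^0$ entrywise, and
$$\tilde P_h^\theta=\frac{P_h^0-(1-\gamma)P_h^\theta}{\gamma}$$
is a transition kernel.

For $j=1,\dots,H-1$, let $M_\theta^{(j)}$ be the MDP that uses $P_h^\theta$ for $h<j$, uses $\tilde P_j^\theta$ at step $j$, and uses $P_h^0$ for $h>j$. Its final reward has law $R_0$ at every pair. Let $G_\theta$ give $M_\theta^{(j)}$ the weight $\gamma(1-\gamma)^{j-1}/\alpha$. These weights sum to one.

**Step 3: the observed law.** Evaluate all kernels along a fixed path. Substituting $P_h^0=(1-\gamma)P_h^\theta+\gamma\tilde P_h^\theta$ for $h=1,2,\dots$ in turn gives
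$$\prod_{h<H}P_h^0=(1-\alpha)\prod_{h<H}P_h^\theta+\sum_{j=1}^{H-1}\gamma(1-\gamma)^{j-1}\Big(\prod_{h<j}P_h^\theta\Big)\tilde P_j^\theta\Big(\prod_{j<h<H}P_h^0\Big).$$
If the actions of the path agree with $\pi$, the right side is its probability in the contaminated instance. So the observed path has the same law as under $P^0$.

If the path is not $\theta$-correct, every component that can produce it draws the reward from $R_0$. For $M_\theta$ this follows from Step 1, and for the other components it holds by definition.

If the path is $\theta$-correct, the first term on the right is exactly $1-\alpha$ times the left side. Given such a path, the episode is clean with probability $1-\alpha$. The reward therefore has law $(1-\alpha)R_1+\alpha R_0$. This proves part 1. ∎

**Proof of Lemma 5.**

**Step 1: the four properties.** Property (L1) holds by definition. Property (L4) holds because the guesses and the last word of a $\theta$-correct path spell out $\theta$.

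For (L2), consider a false pair at a step $h<H$. There are three cases.

- *It completes no word.* Then its state is false. The register does not change, so the next state is false.
- *It completes the $i$-th guess.* If $f_\theta(x)\ne u$, the next state is false. Otherwise $g\ne\theta_i$. The next state is then true only if $\langle\iota(g)-\iota(\theta_i),y\rangle=0$, which has probability $1/q$.
- *It completes a merge word.* If the state is false, then $\psi$ and $f_\theta\circ\ell$ differ at $0$ or at $1$. Otherwise the word is not right. In both cases $\psi-f_\theta\circ\ell$ is a nonzero polynomial of degree at most $m+1$. The next state is true only if $\lambda$ is one of its roots, which has probability at most $(m+1)/q$.

Since $(m+1)/q\le\alpha/H$, property (L2) follows.

For (L3), note that the initial state is true, because $f_\theta(0)=0$. A right guess keeps the state true, because $f_\theta(e_i,y)=\langle\iota(\theta_i),y\rangle$. At a true state before a merge, the polynomial
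$$f_\theta(\ell(\lambda))-(1-\lambda)u-\lambda v$$
vanishes at $0$ and $1$. It is therefore $\lambda(1-\lambda)$ times a polynomial of degree at most $m-1$. Since $\sigma$ is onto, a right merge word exists, and it keeps the state true for every $\lambda$.

For each word position and each true register, fix one right word. The policy that spells out these words always produces a $\theta$-correct path.

**Step 2: the number of secrets.** We have $L(n+1)W\le H$. Hence
$$|\Theta|=A^{LB+J}=A^{H-LW}\ge A^{nH/(n+1)}=K.$$

**Step 3: the number of states.** We use $A^B\le q^b$ and $A^{W-1}\le q^m$. At any one step, the number of states is at most

- $q^{m+b+1}A^{B-1}$ during a guess,
- $q^{m+2b+2}A^{W-1}$ during a merge,
- $q^{m+b+1}A^{B+W-1}$ during the last word.

Each of these is at most $q^{2m+2b+2}$. Also $q^b\le qA^{nW}\le q(Aq^m)^n$. So the number of states is at most
$$A^{2n}q^{2m+4+2nm}\le A^{2n}q^{8nm}.$$
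Finally, $m+1\le H$ and $\alpha\le1/2$ give $q\le2H(m+1)/\alpha\le(H/\alpha)^2$. The number of states is thus at most $S_0$. ∎

## D Proofs of Section 6

**Proof of Theorem 6.** The exploration policies do not depend on the data. Replacing one trajectory changes each $\hat V(\pi)$ by at most $2UA^H/T$. Privacy follows from Lemma A.2.

Let $Q^\pi$ be the contaminated law of a trajectory under $\pi\in\Pi$. In any MDP, a path has probability $A^{-H}\prod_hP_h$ under uniform exploration, and probability $\mathbf 1\{\pi\sim\tau\}\prod_hP_h$ under $\pi$. The law of the rewards given the path is the same in both cases. So the variable $X=A^H\bar r\,\mathbf 1\{\pi\sim\tau\}$ satisfies
$$\mathbb EX=\mathbb E_{Q^\pi}\bar r,\qquad\mathbb EX^2=A^H\,\mathbb E_{Q^\pi}\bar r^2\le A^H(1+\alpha U^2)\le2A^H.$$
The last inequality uses $U\le\alpha^{-1/k}$ and $k\ge2$.

Clipping changes the clean mean by at most $U^{1-k}$. Contamination changes the clipped mean by at most $2\alpha U$. Since $|X|\le UA^H$, Lemma A.1 gives
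$$\mathbb E\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le2\sqrt{\frac{\bar K}T}+\frac{U\bar K}T+U^{1-k}+2\alpha U.$$
By Lemma A.2, the expected value of $\max_\pi\hat V(\pi)-\hat V(\hat\pi)$ is at most $4U\bar K/(\epsilon T)$.

Write $\zeta=\alpha+\bar K/(\epsilon T)$, so that $U=\zeta^{-1/k}$. Adding the selection error to twice the estimation error gives
$$\mathcal E_T\le4\sqrt{\bar K/T}+2U^{1-k}+6U\zeta=4\sqrt{\bar K/T}+8\zeta^{1-1/k}.$$
The claim follows because $x\mapsto x^{1-1/k}$ is subadditive. ∎

**Proof of Theorem 7.** The bound is trivial if $T\le\bar K$, so assume $T>\bar K$. Put $\beta=\sqrt{\bar K/T}$ and $\eta=\beta A^{-H}$.

In episode $t$, draw $\pi_t$ from $\mu_t=(1-\beta)w_t+\beta\,\mathrm{Unif}(\Pi)$, where $w_t$ is as in Lemma A.3. For a path $\tau$, let $\mu_t(\tau)$ be the $\mu_t$-mass of $\{\pi:\pi\sim\tau\}$. The uniform component ensures $\mu_t(\tau)\ge\eta$. Use the gains
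$$g_t(\pi)=\frac{r_t\,\mathbf 1\{\pi\sim\tau_t\}}{\mu_t(\tau_t)}\in[0,1/\eta].$$
Let $\pi^*\in\Pi$ be optimal. Since $(1-\beta)w_t\le\mu_t$, Lemma A.3 gives
$$(1-\beta)\sum_tg_t(\pi^*)\le\frac{\bar K}\beta+\sum_t\Big(r_t+\frac\eta{\mu_t(\tau_t)}\Big).\tag{5}$$

Condition on the past and on the adversary's decision for episode $t$. In a corrupted episode, $g_t(\pi^*)\ge0$, and the summand on the right of (5) is at most $2$. In a clean episode, a path $\tau$ has probability $\mu_t(\tau)\prod_hP_h$. Therefore
$$\mathbb E\,g_t(\pi^*)=V^*,\qquad\mathbb E\,r_t=\mathbb E\,V(\pi_t),\qquad\mathbb E\,\frac{\eta}{\mu_t(\tau_t)}=\eta A^H=\beta.$$

Taking expectations in (5), the regret on clean episodes is at most $\bar K/\beta+2\beta T+2C$. The corrupted episodes add at most $C$. The total is $3\sqrt{\bar KT}+3C$. ∎
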